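# Extrapolation of Matrix Networks from a Local Window

Claude

*Autonomous unpublished manuscript*

## Abstract

When the graph Fourier transform of a matrix network has low rank, missing matrices can be imputed by minimizing a sum of nuclear norms. We ask whether this program can extrapolate: how large a ball around one node must be observed to recover all the other nodes? On a cycle, under a near-orthogonality condition, we show that the critical radius is to first order the least norm of a boundary Pick matrix built from the singular vectors. For random networks of $n\times n$ matrices of spectral rank $r$, this gives a sharp phase transition at observed fraction $c_*\sqrt{r/n}$, where $\sqrt2\le c_*\le\sqrt{8/3}$. A fraction $2r/n$ already determines the network. On every abelian Cayley graph of bounded degree, we find the critical rank up to constants in terms of the small Laplacian eigenvalues. On periodic lattices, the cost of convex relaxation is a square root in dimension one, a logarithm in dimension two, and a constant factor in higher dimensions.

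## 1. Introduction

A video, a dynamic medical scan and a grid of sensor arrays can each be described by placing a matrix on every node of a graph. Sun, Yan, Donoho and Boyd [1] call this a matrix network. They propose to fill in wholly unobserved matrices by nuclear norm minimization in the graph Fourier domain, and they observe a phase transition numerically.

The available nodes are often close together. A scan may stop early, or sensors may cover one district. Imputation then becomes extrapolation, and we ask how much of the graph must be seen.

As an example, take a periodic sequence of $N$ frames of size $n\times n$, with a random rank-$r$ matrix at every frequency. Observe three consecutive frames. These determine the whole sequence as long as $N\le n/r$. We will see that the convex program recovers it only up to $N\approx(2/c_*)\sqrt{n/r}$.

The obstruction comes from having singular vectors on two sides. A dual certificate must carry the right singular vectors to the left ones at each frequency. At nearby frequencies, the angles between right singular subspaces differ from those between left singular subspaces. The certificate must therefore rotate, and a short window limits its speed.

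Our contributions are as follows.

We give a deterministic recovery criterion on the cycle, with matching leading constants for success and failure. We deduce a sharp square-root phase transition for random networks and bound the error from below in the failure regime. We give a spectral formula for the critical rank on abelian Cayley graphs.

## 2. Related work

For Gaussian measurements, the phase transition of nuclear norm minimization lies at a sampling fraction asymptotic to $6r/n$ when $r/n$ is small [2; 3]. For basis pursuit, Chen et al. [4] proved that many Fourier sampling sets have the Gaussian transition. They point out that consecutive samples violate their criterion. Theorem 1 of [1] asserts a guarantee that depends only on the average sampling rate. Section 7 shows that this assertion fails for windows.

Liu and Zhang [5] studied forecasting by a convolution nuclear norm. Their guarantee covers arbitrary sampling patterns, but requires an observed fraction $1-O(1/\text{convolution rank})$.

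Our problem can also be viewed as super-resolution of a matrix-valued measure. Standard guarantees for total variation minimization, with scalar or vector amplitudes, require frequencies separated by a multiple of the inverse window length [6; 7]. Separation can be avoided through positivity [10] or by changing the objective [9]. Here the amplitudes are not positive and every frequency is active. At our threshold, the number of active frequencies per resolution cell tends to infinity. We know of no earlier threshold for this program in that regime.

Several ingredients are classical. Bernstein's inequality rules out certificates for close opposite spikes [8]. Boundary Pick matrices are treated in [11], the "lurking isometry" argument in [12], and Gram representations of trigonometric polynomials in [13]. Our new step is to relate the degree of a contractive polynomial interpolant to the *norm* of a Pick matrix, in both directions.

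## 3. Mathematical definitions

**Matrix network.** Consider an abelian group of order $N$ with generators $g_1,\dots,g_d$, and its Cayley graph with edges $x\sim x\pm g_j$. We refer to the node $\sum_j t_jg_j$ by $t\in\mathbb Z^d$. The characters are $e^{it\cdot\theta_k}$, where the $N$ distinct frequencies $\theta_k$ form a subgroup $\Theta$ of $(\mathbb R/2\pi\mathbb Z)^d$, with $\theta_0=0$. The normalized Laplacian has eigenvalues
$$\lambda_k=\frac1d\sum_{j}(1-\cos\theta_{kj}).$$
We always use the characters as the graph Fourier basis, so
$$A(t)=N^{-1/2}\sum_k e^{it\cdot\theta_k}\hat A(k),\qquad \hat A(k)\in\mathbb C^{n\times n}.$$
The *cycle* is the case $d=1$, $\theta_k=2\pi k/N$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Positive constants $c,C$ depend only on $d$ and may change between occurrences. Intervals of indices consist of integers.

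**Singular frames.** Write $\hat A(k)=U_k\Sigma_kV_k^*$, where $U_k,V_k$ have $r_k$ orthonormal columns and $\Sigma_k\succ0$. Put
$$U=[U_0\ \cdots\ U_{N-1}],\qquad G_U=U^*U,\qquad Z^t=\bigoplus_k e^{it\cdot\theta_k}I_{r_k},\qquad \Sigma=\bigoplus_k\Sigma_k .$$
The map $\alpha^t(B)=Z^{-t}BZ^t$ multiplies block $(k,l)$ by $e^{it\cdot(\theta_l-\theta_k)}$. Let $\nabla_jB=B-\alpha^{e_j}(B)$. On the cycle we omit $j$.

For finite $T\subset\mathbb Z^d$, let $\mathbf U_T$ be the vertical stack of the matrices $UZ^t$, $t\in T$. Write $\mathbf U_s$ when $T=[0,s)^d$. The same notation applies to $V$. Then
$$\mathbf U_T^*\mathbf U_T=\sum_{t\in T}\alpha^t(G_U),\qquad [A(s-t)]_{s,t\in T}=N^{-1/2}\,\mathbf U_T\Sigma\mathbf V_T^*. \tag{1}$$

**Random networks.** In a *random network of rank $r$*, the $2N$ frames $U_k,V_k\in\mathbb C^{n\times r}$ are independent and uniformly distributed. The $\Sigma_k\succ0$ are arbitrary. This includes products of independent complex Gaussian factors, the complex version of the synthetic model in [1]. We put $\rho=r/n$.

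## 4. Completion problem with a local window

We observe the matrices in the ball of radius $m\ge1$ around $0$ and solve
$$\begin{aligned}\underset{\hat M}{\text{minimize}}\quad&\sum_k\|\hat M(k)\|_*\\ \text{subject to}\quad&M(t)=A(t),\qquad\|t\|_1\le m.\end{aligned}\tag{2}$$
We say that $A$ is *recovered* if $\hat A$ is the unique minimizer. On the cycle we assume $m<N/2$ and write $p=2m/N$, which is the observed fraction up to one node.

By convex duality, a feasible $\hat M$ is a minimizer exactly when it has a *certificate*. This is a polynomial
$$Y(\theta)=\sum_{\|t\|_1\le m}\Lambda_te^{it\cdot\theta}$$
such that each $Y(\theta_k)$ is a subgradient of the nuclear norm at $\hat M(k)$. For $\hat A$, the conditions are $\|Y(\theta_k)\|\le1$ and $Y(\theta_k)V_k=U_k$. They imply $U_k^*Y(\theta_k)=V_k^*$, and hence
$$V_k^*V_l-U_k^*U_l=U_k^*\big(Y(\theta_k)-Y(\theta_l)\big)V_l. \tag{3}$$

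Recovery does not depend on the $\Sigma_k$. Indeed, if $\hat A'$ has the same frames, then $\hat A=\epsilon\hat A'+\hat A''$ with additive objective values for small $\epsilon>0$. A competitor for $\hat A'$ thus gives one for $\hat A$.

**Dimension count.** If the observed fraction is below $2\rho-\rho^2$, a random network is almost surely not recovered. The recovered networks of spectral rank $r$ form a semialgebraic set on which observation is injective. This set therefore has dimension below $2N(2nr-r^2)$, the real dimension of the manifold of such networks. It is a null set for products of Gaussian factors, and the preceding remark covers other $\Sigma_k$.

## 5. Exact recovery threshold

We begin with a deterministic network on the cycle.

**Definition 5.1.** *The Pick length of $A$ is*
$$\ell(A)=\min\{\|L\|:\ L=L^*,\ \nabla L=G_V-G_U\}.$$

The diagonal blocks of $L$ are free, and the others are
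$$L_{kl}=\frac{V_k^*V_l-U_k^*U_l}{1-e^{i(\theta_l-\theta_k)}}.$$
Thus $\ell(A)$ is the value of a semidefinite program that does not involve the window.

**Theorem 1.** *There are absolute constants $C,\eta_0>0$ with the following property. Let $A$ be a network on the cycle, let $0<\eta\le\eta_0$, and suppose*
$$\|\mathbf U_s^*\mathbf U_s-sI\|\le\eta m,\qquad\|\mathbf V_s^*\mathbf V_s-sI\|\le\eta m\qquad(1\le s\le m).\tag{4}$$

*(a) If $\ell(A)\le(1-C\sqrt\eta)\,m$, then $A$ is recovered.*

*(b) If $\ell(A)>(1+C\sqrt\eta)\,m\sec(\pi m/N)$, then $\hat A$ is not a minimizer.*

For the random networks below, (4) holds with $\eta\to0$ as soon as $p/\rho\to\infty$. The Pick length imposes a much stronger requirement.

**Theorem 2.** *There is a constant $c_*\in[\sqrt2,\sqrt{8/3}\,]$ with the following property. Consider random networks on the cycle with $N\to\infty$, $r\ge\log^3N$ and $\rho\to0$. Then*
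$$\frac{2\ell(A)}{N\sqrt\rho}\longrightarrow c_*\quad\text{in probability}.$$
*For fixed $\epsilon>0$, with probability tending to one, $A$ is recovered if $p\ge(c_*+\epsilon)\sqrt\rho$, and $\hat A$ is not a minimizer if $p\le(c_*-\epsilon)\sqrt\rho$.*

Formula (11) in the appendix defines $c_*$ variationally.

On other Cayley graphs, the critical rank is governed by
$$\Xi=1+\sum_{k:\ 0<\lambda_k\le m^{-2}}\frac1{m^2\lambda_k}.$$

**Theorem 3.** *Consider a random network on any abelian Cayley graph with $d$ generators. Let $m\ge4d$ and $r\ge\log^3N$. With probability at least $1-Ce^{-cr}$, the network is recovered if $\rho\,\Xi\le c$, and is not recovered if $\rho\,\Xi\ge C$.*

Below the threshold on the cycle, the failure can be quantified.

**Theorem 4.** *Consider a random network on the cycle with $r\ge\log^3N$ and $\frac12I\preceq\Sigma_k\preceq2I$. If $\rho\le p\le c\sqrt\rho$, then with probability at least $1-Ce^{-cr}$ every minimizer satisfies*
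$$\sum_k\|\hat M(k)-\hat A(k)\|_F^2\ \ge\ c\Big(\frac\rho p\Big)^2\sum_k\|\hat A(k)\|_F^2 .$$

**Proof sketch.** Complete proofs are in the appendix.

- We seek a certificate of the form $F(\theta)^*WG(\theta)$, with $F,G$ isometry-valued polynomials and $W$ a partial isometry. The norm bound is automatic. Interpolation becomes a linear equation between two positive definite matrices.
- On the cycle, we nearly solve this equation by placing multiples of $L$ and $-L$ at the two ends of $[0,m]$. Positivity holds up to $\|L\|\approx m$. A small correction makes the solution exact.
- Conversely, (3) expresses a Pick matrix through divided differences of $Y$. Averaging its translates compares it with $Y'$, which Bernstein's inequality controls.
- For random frames, the Pick matrix is essentially banded and locally Gaussian. This identifies $c_*$.
- In higher dimensions we solve an equation $\sum_j\nabla_jR_j=B$ by inverting the Laplacian. This produces $\Xi$.

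## 6. Subspace imputation algorithm

The square root in Theorem 2 is not caused by a lack of information or by computational hardness. A matrix version of the classical MUSIC method [14] reaches the dimension count to first order. On the cycle, let $e(\theta)$ be the vertical stack of $e^{it\theta}I_n$ for $0\le t\le m$.

---

**input** $A(-m),\dots,A(m)$.

1. Form $\mathcal T=[A(s-t)]_{0\le s,t\le m}$.
2. For each $k$, find a basis $\tilde U_k$ of $\{x:e(\theta_k)x\in\operatorname{ran}\mathcal T\}$. Find $\tilde V_k$ in the same way from $\mathcal T^*$.
3. Solve the observation equations, which are linear in $B_k$, with $\hat M(k)=\tilde U_kB_k\tilde V_k^*$.

**output** $\hat M$.

---

**Proposition 5.** *For a random network on the cycle with $p\ge2\rho$, the algorithm almost surely returns $\hat A$.*

## 7. Examples

**Periodic lattices.** Take the $d$-dimensional lattice with $N^{1/d}$ nodes per side and $4d\le m\le N^{1/d}/4$. The observed fraction is $p\asymp m^d/N$. With $q=N^{1/d}/(2m)$, estimate (12) in the appendix gives
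$$\Xi\asymp q^2\sum_{k\in\mathbb Z^d,\ 0<\|k\|_\infty\le q}\|k\|_\infty^{-2}.$$
Theorem 3 then yields the following orders.

| Dimension | Critical $r/n$ for (2) | Dimension count |
|---|---|---|
| $d=1$ | $p^2$ | $p$ |
| $d=2$ | $p/\log(1/p)$ | $p$ |
| $d\ge3$ | $p$ | $p$ |

The relaxation is order-optimal exactly in the dimensions where simple random walk on $\mathbb Z^d$ is transient.

**The average sampling rate is not enough.** On the cycle take $N=n$ and $r=\lfloor\sqrt n\rfloor$. Random frames then have bounded coherence with high probability. Theorem 1 of [1], applied with node rates in $\{0,1\}$, would give recovery from a window of fraction $O(n^{-1/2}\log^2n)$. The true threshold is $(c_*+o(1))n^{-1/4}$. The argument in [1] treats the rescaled sampling operator as unbiased, which requires equal rates.

**Positive networks.** If every $\hat A(k)$ is positive semidefinite, we may take $U=V$, and $\ell(A)=0$. Lemma 1 below, with $Q_U=Q_V=I/(m+1)$, gives recovery on the cycle whenever $\mathbf U_m$ is injective. This agrees with the classical benefit of positivity [10].

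## 8. Discussion

Nuclear norm minimization can recover an entire matrix network from a vanishing fraction of adjacent nodes. On a cycle, the window it needs is set by the mismatch between the left and right singular frames, and can be far longer than the window that determines the network.

Some questions remain. We prove that $c_*$ exists and lies between $1.41$ and $1.64$, but we have no closed form. Theorem 4 is only a lower bound, so the relative error may still tend to zero when $\rho\ll p\ll\sqrt\rho$. Our results concern noiseless data and the complex character basis. Other eigenbases and nonabelian graphs are not covered.

# Appendix

## Constructing certificates

For a finite $T\subset\mathbb Z^d$, let $e(\theta)$ be the vertical stack of $e^{it\cdot\theta}I_n$, $t\in T$. The $k$th column block of $\mathbf V_T$ is $e(\theta_k)V_k$. If $b\ge1$, $T\supset[0,b]^d$ and $\mathbf V_b$ is injective, then
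$$e(\theta_k)x\in\operatorname{ran}\mathbf V_T\iff x\in\operatorname{ran}V_k.\tag{5}$$
Indeed, $e(\theta_k)x=\mathbf V_Ty$ gives $\mathbf V_b(Z^{e_j}-e^{i\theta_{kj}})y=0$ for every $j$. Since the frequencies are distinct, $y$ is supported on block $k$. The converse is immediate.

The *symbol* of a block matrix $Q=(Q_{st})_{s,t\in T}$ is $e(\theta)^*Qe(\theta)$. Translating both indices of $Q$ by the same vector preserves its symbol.

**Lemma 1.** *Let $T\supset[0,b]^d$ have $\ell^1$-diameter at most $m$, and let $\mathbf U_b,\mathbf V_b$ be injective. Suppose $Q_U,Q_V\succ0$ both have symbol identically $I$, and*
$$\mathbf U_T^*Q_U\mathbf U_T=\mathbf V_T^*Q_V\mathbf V_T.$$
*Then $A$ is recovered.*

*Proof.* Equality of the Gram matrices gives a partial isometry $W$, with initial space $\operatorname{ran}(Q_V^{1/2}\mathbf V_T)$, such that $WQ_V^{1/2}\mathbf V_T=Q_U^{1/2}\mathbf U_T$. Put
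$$Y(\theta)=e(\theta)^*Q_U^{1/2}\,W\,Q_V^{1/2}e(\theta).$$
Its frequencies lie in $T-T$. Both $Q_U^{1/2}e(\theta)$ and $Q_V^{1/2}e(\theta)$ are isometries. Thus $\|Y(\theta)\|\le1$ and $Y(\theta_k)V_k=U_k$, so $Y$ is a certificate.

If $\|Y(\theta_k)x\|=\|x\|$, then $Q_V^{1/2}e(\theta_k)x$ lies in the initial space of $W$. By (5), $x\in\operatorname{ran}V_k$.

Let $\hat M$ be any minimizer. The sum $\sum_k\operatorname{Tr}Y(\theta_k)^*\hat M(k)$ is constant on the feasible set, so it equals $\sum_k\|\hat M(k)\|_*$. Each singular pair $(u,v)$ of $\hat M(k)$ with positive singular value therefore satisfies $Y(\theta_k)v=u$. It follows that $\hat M(k)=U_kB_kV_k^*$ for some $B_k$. By (1), $\mathbf U_T(\bigoplus_kB_k-\Sigma)\mathbf V_T^*=0$. Injectivity gives $\hat M=\hat A$. ∎

**Lemma 2.** *Let $b\ge1$ and $s=\lceil b/2\rceil$, and suppose $\frac12s^dI\preceq\mathbf U_s^*\mathbf U_s\preceq2s^dI$. For every Hermitian $R$ and every $j$, there is a Hermitian $\mathcal N$, indexed by $[0,b]^d$ and with zero symbol, such that*
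$$\mathbf U_{b+1}^*\mathcal N\mathbf U_{b+1}=\nabla_jR,\qquad\|\mathcal N\|\le Cb^{-d}\big(\|R\|/b+\|\nabla_jR\|\big).$$

*Proof.* Write $\mathbf U=\mathbf U_{b+1}$. Covering $[0,b]^d$ by $3^d$ cubes of side $s$ gives $\|\mathbf U\|^2\le Cb^d$. Define
$$a(t)=\prod_{i=1}^d\frac{\big(\min(t_i+1,\ b-t_i)\big)_+}{b}.$$
This function is supported on $[0,b)^d$, takes values in $[0,1]$, and has increments at most $1/b$. It is at least $4^{-d}$ on a translate of $[0,s)^d$.

Let $D,D'$ be the diagonal matrices with blocks $a(t)I$ and $a(t-e_j)I$. Put $\Gamma=\mathbf U^*D\mathbf U$. Then
$$\Gamma\succeq cb^dI,\qquad\alpha^{e_j}(\Gamma)=\mathbf U^*D'\mathbf U,\qquad\|\nabla_j\Gamma\|\le Cb^{d-1}.$$
Since $\alpha^{e_j}$ is a unitary conjugation, $B=\Gamma^{-1}R\Gamma^{-1}$ satisfies
$$\|B\|/b+\|\nabla_jB\|\le Cb^{-2d}\big(\|R\|/b+\|\nabla_jR\|\big).$$
Set
$$\mathcal N=D\mathbf UB\mathbf U^*D-D'\mathbf U\alpha^{e_j}(B)\mathbf U^*D'.$$
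The second term is the translate of the first by $e_j$, so the symbol vanishes. Also $\mathbf U^*\mathcal N\mathbf U=\nabla_j(\Gamma B\Gamma)=\nabla_jR$. Finally, $\|\mathcal N\|\le\|\mathbf U\|^2(2\|B\|/b+\|\nabla_jB\|)$. ∎

## Proof of Theorem 1

Every solution of $\nabla L=G_V-G_U$, Hermitian or not, satisfies
$$L-\alpha^s(L)=\mathbf V_s^*\mathbf V_s-\mathbf U_s^*\mathbf U_s.$$
Splitting $[0,s)$ into intervals of length at most $m$, we obtain from (4), for all $s\ge0$,
$$\|\mathbf U_s^*\mathbf U_s-sI\|,\ \|\mathbf V_s^*\mathbf V_s-sI\|\le\eta(s+m),\qquad\|L-\alpha^s(L)\|\le2\eta(s+m).\tag{6}$$

**Part (a).** Let $L$ attain $\ell(A)$. Put
$$T=[0,m],\qquad b=\lceil\sqrt\eta\,m\rceil,\qquad h=m+1-b,\qquad\epsilon=C_1\sqrt\eta,$$
where $C_1$ is chosen below and $\eta_0$ is then taken small. We have $h\ge(1-\sqrt\eta)m$. By (4), $\Gamma_U=\mathbf U_b^*\mathbf U_b$ and $\Gamma_V=\mathbf V_b^*\mathbf V_b$ are at least $(1-\sqrt\eta)bI$. Define
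$$X_U=\frac1{2h}\mathbf U_b\Gamma_U^{-1}L\Gamma_U^{-1}\mathbf U_b^*,\qquad X_V=-\frac1{2h}\mathbf V_b\Gamma_V^{-1}L\Gamma_V^{-1}\mathbf V_b^*.$$
If $C\ge C_1+2$, the hypothesis gives
$$\|X_U\|,\|X_V\|\le\frac{\ell(A)}{2bm(1-\sqrt\eta)^2}\le\frac{1-\epsilon}{2b}.$$

Let $\iota_t$ place a matrix on the indices $[t,t+b)$, with zeros elsewhere. Put
$$Q_U^0=\frac{\epsilon}{m+1}I+\iota_0\Big(\frac{1-\epsilon}{2b}I+X_U\Big)+\iota_h\Big(\frac{1-\epsilon}{2b}I-X_U\Big),$$
and define $Q_V^0$ in the same way from $X_V$. Both have symbol $I$ and are at least $\epsilon I/(m+1)$.

The three identity terms sum to $\operatorname{diag}(w)\otimes I$, where $w$ is a mixture of the uniform distributions on $T$, $[0,b)$ and $[h,h+b)$. Hence
$$\mathbf V_T^*Q_V^0\mathbf V_T-\mathbf U_T^*Q_U^0\mathbf U_T=\sum_tw(t)\alpha^t(G_V-G_U)-\frac{L-\alpha^h(L)}h=\nabla R,$$
where
$$R=\sum_tw(t)\alpha^t(L)-\frac1h\sum_{t=0}^{h-1}\alpha^t(L).$$
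By (6), both averages are within $4\eta m$ of $L$, so $\|R\|\le8\eta m$. Applying (6) to each interval also gives $\|\nabla R\|\le C_2\sqrt\eta$, with $C_2$ independent of $C_1$.

Apply Lemma 2 with its parameter $b$ equal to $m$. Its hypothesis follows from (4) when $\eta\le1/4$. It gives a correction with $\|\mathcal N\|\le C_3\sqrt\eta/m$. Choose $C_1>2C_3$. Then $Q_U=Q_U^0+\mathcal N$ and $Q_V=Q_V^0$ satisfy Lemma 1.

**Part (b).** We use two classical inequalities (see [15, Chapter 11]). Bernstein's inequality states that a function of exponential type $\tau$, bounded on $\mathbb R$, satisfies $\|f'\|_\infty\le\tau\|f\|_\infty$. Riesz's lemma states that a real trigonometric polynomial of degree $m$ with $f(\theta_*)=\|f\|_\infty$ satisfies $f(\theta)\ge\|f\|_\infty\cos m(\theta-\theta_*)$ for $|\theta-\theta_*|\le\pi/m$.

Apply these to $\operatorname{Re}x^*Y(\theta)y$ for unit vectors $x,y$. Every certificate on the cycle then obeys
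$$\|Y(\theta)\|\le\beta:=\sec(\pi m/N),\qquad\|Y^{(j)}(\theta)\|\le m^j\beta.\tag{7}$$

Suppose $Y$ certifies $\hat A$. The Laurent operators $\mathcal Y=(\Lambda_{t-s})_{s,t\in\mathbb Z}$ and $\mathcal Y'=((t-s)\Lambda_{t-s})_{s,t\in\mathbb Z}$ have norms at most $\beta$ and $m\beta$. For $\psi:\mathbb Z\to\mathbb R$ that is eventually constant in each direction, define the finite sum
$$\Phi(\psi)=\sum_{s,t}\big(\psi(t)-\psi(s)\big)Z^{-s}U^*\Lambda_{t-s}VZ^t.$$
Let $L=\Phi(1_{[0,\infty)})$. Then $\alpha^\tau(L)=\Phi(1_{[\tau,\infty)})$, so $\nabla L=\Phi(1_{\{0\}})$. Block $(k,l)$ of this matrix is $U_k^*(Y(\theta_k)-Y(\theta_l))V_l$. By (3), $\nabla L=G_V-G_U$. Taking the Hermitian part gives $\ell(A)\le\|L\|$.

Now let $h=\lceil m/\sqrt\eta\rceil$ and $\psi(t)=\min(t_+,h)$. Then $\Phi(\psi)=\sum_{\tau=1}^h\alpha^\tau(L)$, which is within $2\eta h(h+m)$ of $hL$ by (6).

The terms of $\Phi(\psi)$ with $s,t\in[0,h]$ form a compression of $\mathcal Y'$, multiplied by $\mathbf U_{h+1}^*$ and $\mathbf V_{h+1}$. The other nonzero terms straddle $0$ or $h$. They form four $m\times m$ block submatrices of $\mathcal Y$, each weighted on one side by a diagonal matrix of norm at most $m$. Each contributes at most $(1+\eta)m^2\beta$. Therefore
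$$h\|L\|\le m\beta\big(h+1+\eta(h+1+m)\big)+4(1+\eta)m^2\beta+2\eta h(h+m).$$
Dividing by $h$ gives $\ell(A)\le(1+C\sqrt\eta)m\beta$. ∎

## Estimates for random frames

Throughout this part, $r\ge\log^3N$. A union bound over $N^2$ events thus preserves a probability bound of the form $Ce^{-cr}$.

Realize $U_k=X_k(X_k^*X_k)^{-1/2}$, where $X_k\in\mathbb C^{n\times r}$ has independent complex Gaussian entries of variance $1/n$. For a small absolute $c_0$ and $\rho\le c_0$, all singular values of all the $X_k$ lie in $[\frac12,2]$ with probability at least $1-Ce^{-cr}$.

**Lemma 3.** *Let $\rho\le c_0$. Let $F$ be a deterministic $N\times N$ matrix with zero diagonal, whose rows and columns have Euclidean norm at most $\sigma$. With probability at least $1-Ce^{-cr}$,*
$$\big\|[F_{kl}U_k^*U_l]_{k,l}\big\|\le C\big(\sigma\sqrt\rho+\|F\|\rho\big).$$

*Proof.* For a centered Gaussian matrix $W$ of size $D_1\times D_2$, put
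$$s(W)^2=\max(\|\mathbb EW^*W\|,\|\mathbb EWW^*\|),\qquad v(W)^2=\sup_{\|B\|_F=1}\mathbb E|\operatorname{Tr}B^*W|^2.$$
The norm bound of [16] gives $\mathbb E\|W\|\le C(s(W)+v(W)\log^{3/2}(D_1+D_2))$. Gaussian concentration then gives
$$(\mathbb E\|W\|^r)^{1/r}\le C\Big(s(W)+v(W)\big(\log^{3/2}(D_1+D_2)+\sqrt r\big)\Big).\tag{8}$$

It suffices to bound $[F_{kl}X_k^*X_l]$. Since the diagonal is zero, decoupling [17, Theorem 3.1.1] bounds its $L^r$ norm by a constant times that of $W=[F_{kl}X_k^*X_l']$, where $X'$ is an independent copy of $X$.

Let $B=[F_{kl}X_l']_{k,l}$, with row blocks $B_k$. Direct computation gives
$$\mathbb EB^*B\preceq\sigma^2I,\qquad\mathbb EBB^*=\rho FF^*\otimes I,\qquad v(B)^2\le\sigma^2/n.$$
Since $\log^3(2Nn)\le Cn$, (8) bounds the $L^r$ norm of $\|B\|$ by $C(\sigma+\sqrt\rho\|F\|)$.

Conditionally on $X'$, the matrix $W$ is Gaussian, with row blocks $X_k^*B_k$, and
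$$\mathbb EW^*W=\rho B^*B,\qquad\|\mathbb EWW^*\|=\max_k\frac{\|B_k\|_F^2}n\le\rho\sigma^2\max_l\|X_l'\|^2,\qquad v(W)^2\le\frac{\|B\|^2}n.$$
Since $\log^3(2Nr)\le Cr$, its conditional $L^r$ norm is at most $C\sqrt\rho(\|B\|+\sigma\max_l\|X_l'\|)$. The maximum has $L^r$ norm at most $CN^{1/r}\le C$. Integrate over $X'$ and apply Markov's inequality. ∎

**Lemma 4.** *Fix a set $J$ of frequencies with $\rho|J|\le4$, and write $U_J=[U_l]_{l\in J}$ and $V_J=[V_l]_{l\in J}$. With probability at least $1-Ce^{-cr}$, we have $\|U_J\|,\|V_J\|\le C$ and*
$$\|V_k^*V_l-U_k^*U_l\|_F^2\ge r\rho\qquad\text{for all }k\ne l.$$

*Proof.* If $\rho>c_0$, then $\|U_J\|^2\le|J|\le4/c_0$. Otherwise $\|U_J\|\le2\|[X_l]_{l\in J}\|\le C$ with the stated probability, because this Gaussian matrix has at most $4n$ columns. The same holds for $V_J$.

Given $U_k,V_k$, the displayed norm is a $\sqrt2$-Lipschitz function of $(U_l,V_l)$ with mean square $2r^2/n$. A $1$-Lipschitz function on a product of unitary groups $\mathrm U(n)$ deviates from its mean by $t$ with probability at most $Ce^{-cnt^2}$ [18, Theorem 5.17]. The norm is therefore at least $r/\sqrt n$ except with probability $Ce^{-cr^2}$. Take a union bound. ∎

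## Proof of Theorem 2

**Step 1: localization.** Fix $K\ge2$. For an arc $J$ of $K$ consecutive frequencies, let $\ell_J$ be the Pick length computed from those frequencies alone. Let $L_J$ attain it, padded with zeros. By compression, $\ell(A)\ge\ell_J$.

Each frequency lies in $K$ arcs, so the Hermitian matrix $K^{-1}\sum_JL_J$ has norm at most $\max_J\ell_J$. Its off-diagonal blocks are the prescribed ones multiplied by $(1-|k-l|/K)_+$, where $|k-l|$ is cyclic distance. The missing part is $[F_{kl}(V_k^*V_l-U_k^*U_l)]$, where $F$ has zero diagonal and
$$F_{kl}=\frac{\min(1,|k-l|/K)}{1-e^{i(\theta_l-\theta_k)}}.$$
Its rows have norm at most $CN/\sqrt K$.

The zero-diagonal circulant $F^0=[(1-e^{i(\theta_l-\theta_k)})^{-1}]$ has eigenvalues $s-(N+1)/2$, $1\le s\le N$. Also, $F^0-F$ is $1/K$ times the sum of the compressions of $F^0$ to the arcs. Hence $\|F\|\le N$. Lemma 3 gives, with probability tending to one,
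$$\max_J\ell_J\le\ell(A)\le\max_J\ell_J+CN\sqrt\rho\,(K^{-1/2}+\sqrt\rho).\tag{9}$$

**Step 2: Gaussian approximation.** Fix an arc, numbered $1,\dots,K$. The triangular factor in the QR decomposition of $[X_k]_{k\in J}$ is $D+\Delta$. Here $\Delta$ is strictly upper triangular with independent complex Gaussian entries of variance $1/n$. The matrix $D$ is diagonal, with $nD_{jj}^2\sim\mathrm{Gamma}(n-j+1)$.

With probability at least $1-C_Ke^{-cr}$, we have $\|\Delta\|+\|D-I\|\le C_K\sqrt\rho$. Expanding $(D+\Delta)^*(D+\Delta)$ and normalizing the frames gives
$$U_k^*U_l=\Delta_{kl}+O_K(\rho)\qquad(k<l)$$
in operator norm, where $\Delta_{kl}$ is the $r\times r$ block. The same holds independently for $V$. Moreover, $(1-e^{i\delta})^{-1}=i/\delta+O(1)$ near $0$.

Let $H$ be the Hermitian $K\times K$ block matrix with zero diagonal and $H_{kl}=g_{kl}/(l-k)$ for $k<l$. The $g_{kl}$ are independent $r\times r$ complex Gaussian matrices with entry variance $1/r$. Let $\phi(H)$ be the operator-norm distance from $H$ to the block diagonal matrices. We have coupled each arc to a copy $H_J$ of $H$ so that, with probability tending to one and uniformly in $J$,
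$$\ell_J=\frac{N\sqrt{2\rho}}{2\pi}\big(\phi(H_J)+o(1)\big).\tag{10}$$

**Step 3: the limit of $\phi(H)$.** Replace the $g_{kl}$ by free standard circular elements generating a tracial von Neumann algebra $(\mathcal M,\tau)$. This gives $h_K\in M_K(\mathcal M)$. Define
$$\kappa_K=\inf_{D\text{ diagonal over }\mathcal M}\|h_K+D\|,\qquad c_*=\frac{\sqrt2}{\pi}\sup_K\kappa_K.\tag{11}$$
As $r\to\infty$, normalized traces [19] and operator norms [20] of fixed matrices of $*$-polynomials in the $g_{kl}$ converge in probability to their free counterparts. We claim that $\phi(H)\to\kappa_K$ in probability.

For the upper bound, use the free Ornstein–Uhlenbeck semigroup $P_t$. It is unital and completely positive, and multiplies Wick polynomials of degree $j$ by $e^{-tj}$. Such polynomials satisfy $\|x\|\le(j+1)\|x\|_{L^2}$ [21]. Thus, for $t>0$, the entries of $P_tD$ are norm limits of polynomials, and
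$$\|e^{-t}h_K+P_tD\|\le\|h_K+D\|.$$
Letting $t\downarrow0$ shows that polynomial diagonals suffice in (11). Convergence of norms now gives the upper bound.

For the lower bound, the diagonal matrices form a weak-$*$ closed subspace. Duality gives
$$\kappa_K=\sup_x\frac{|(\operatorname{Tr}\otimes\tau)(xh_K)|}{(\operatorname{Tr}\otimes\tau)|x|},$$
where $x$ ranges over the nonzero $L^1$ matrices with zero diagonal. By density, its entries may be taken to be polynomials. Evaluating them at the $g_{kl}$ gives a matrix $x^{(r)}$ with zero diagonal blocks. Hence $\phi(H)\ge|\operatorname{Tr}x^{(r)}H|/\|x^{(r)}\|_*$, and this ratio converges to the displayed one. The claim follows.

Compression does not increase $\phi$, so $\kappa_K$ is nondecreasing. Gaussian concentration gives $\mathbb P(|\phi(H)-\kappa_K|>\epsilon)\le2e^{-c\epsilon^2r}$ for large $r$. Take a union bound over the arcs in (10), insert the result in (9), and let $K\to\infty$. This proves $2\ell(A)/(N\sqrt\rho)\to c_*$; finiteness is shown next.

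**Step 4: bounds on $c_*$.** By the free Wick formula, $\tau((h_K^{2q})_{kk})$ is a sum over the $\mathrm{Cat}_q$ rooted plane trees with $q$ edges. For each tree, we sum over vertex labels in $[1,K]$, with root label $k$. An edge with distinct labels $a,b$ has weight $|a-b|^{-2}$, and equal labels give weight zero.

Each tree contributes at most $(\sum_{j\ne0}j^{-2})^q=(\pi^2/3)^q$. Therefore $\kappa_K\le\|h_K\|\le2\pi/\sqrt3$.

Let $S=\operatorname{diag}((-1)^k)$ and $h'=(h_K-Sh_KS)/2$. Since $S$ commutes with diagonal matrices, $\|h'\|\le\kappa_K$. The matrix $h'$ keeps exactly the entries with $k-l$ odd. For a central root and $K\to\infty$, each of its tree sums tends to $(\sum_{j\text{ odd}}j^{-2})^q=(\pi^2/4)^q$. Letting $q\to\infty$ gives $\sup_K\kappa_K\ge\pi$. Hence $\sqrt2\le c_*\le\sqrt{8/3}$.

**Step 5: recovery.** For $s\le m$, the matrix $[\sum_{t=0}^{s-1}e^{it(\theta_l-\theta_k)}]_{k,l}$ is $N$ times a projection and has diagonal $s$. Its off-diagonal part has norm at most $N$ and row norms at most $\sqrt{sN}$. By Lemma 3 and a union bound, (4) holds with high probability for
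$$\eta=C\big(\sqrt{\rho/p}+\rho/p\big).$$
If $p\ge(c_*+\epsilon)\sqrt\rho$, then $\eta\to0$ and Theorem 1(a) applies.

If $p\le(c_*-\epsilon)\sqrt\rho$, enlarge $m$ to $\lfloor(c_*-\epsilon)N\sqrt\rho/2\rfloor$. If $\hat A$ was a minimizer, it remains one. Now $p\asymp\sqrt\rho$, so $\eta\to0$ and $\sec(\pi m/N)\to1$. Theorem 1(b) applies. ∎

## Proof of Theorem 3

Let $|\theta|$ be the sup-norm distance from $\theta$ to $2\pi\mathbb Z^d$, and put
$$\xi(u)=1+\sum_{\theta\in\Theta,\ 0<|\theta|\le u}\frac{u^2}{|\theta|^2}.$$
This function is nondecreasing. Since $\Theta$ is a group, a cube of side $u$ contains at most $\xi(u)$ frequencies. Covering by such cubes gives $\xi(2u)\le C\xi(u)$. As $\lambda_k\asymp|\theta_k|^2$, we conclude that
$$\xi(u)\asymp\Xi\qquad\text{whenever }u\asymp1/m.\tag{12}$$

**Success.** Let $b=\lfloor m/(4d)\rfloor$ and $T=[-2b,2b]^d$. On $T$ define the probability distribution
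$$w(t)=\prod_j\frac{2b+1-|t_j|}{(2b+1)^2}.$$
It is positive on $T$ and at least $cb^{-d}$ on $[0,b]^d$. Its transform $\hat w(\theta)=\sum_tw(t)e^{it\cdot\theta}$ lies in $[0,1]$ and is at most $C\prod_j(1+b|\theta_j|)^{-2}$. Summing over cubes of side $1/b$ gives
$$\sum_{\theta\in\Theta\setminus\{0\}}\hat w(\theta)\big(1+(b|\theta|)^{-2}\big)\le C\,\Xi.\tag{13}$$

We first check the hypothesis of Lemma 2. Let $s=\lceil b/2\rceil$ and $f(\theta)=s^{-d}\sum_{t\in[0,s)^d}e^{it\cdot\theta}$. The function $|f|^2$ obeys the same decay bound as $\hat w$, so $\sum_\Theta|f|^2\le C\Xi$. Since $s^{-d}1_{[0,s)^d}\le Cw$,
$$0\preceq[f(\theta_l-\theta_k)]\preceq C[\hat w(\theta_l-\theta_k)]\preceq C\,\Xi I.$$
For $\rho\Xi\le c$, Lemma 3 gives $\|s^{-d}\mathbf U_s^*\mathbf U_s-I\|\le C\sqrt{\rho\Xi}\le\frac12$. In particular, $\mathbf U_b$ is injective.

Next put $f_j(0)=0$ and
$$f_j(\theta)=\hat w(\theta)\frac{1-e^{-i\theta_j}}{\sum_{a=1}^d|1-e^{i\theta_a}|^2},\qquad R_j=[f_j(\theta_l-\theta_k)U_k^*U_l]_{k,l}.$$
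In the definition of $f_j$, subscripts denote coordinates of $\theta$. The $R_j$ are Hermitian, and
$$\sum_j\nabla_jR_j=\sum_tw(t)\alpha^t(G_U)-I.$$
By (13), the multipliers $f_j/b$ and $(1-e^{i\theta_j})f_j$ have $\ell^1(\Theta)$ norm and squared $\ell^2(\Theta)$ norm at most $C\Xi$. The $\ell^1$ norm bounds the operator norm of the associated scalar matrix. Lemma 3 therefore gives
$$\|R_j\|/b+\|\nabla_jR_j\|\le C\sqrt{\rho\Xi}.$$

Let $\mathcal N_j$ be the corrections from Lemma 2, padded with zeros. For small $\rho\Xi$, the matrix
$$Q_U=\operatorname{diag}(w)\otimes I-\sum_j\mathcal N_j$$
is positive definite, has symbol $I$, and satisfies $\mathbf U_T^*Q_U\mathbf U_T=I$. Construct $Q_V$ in the same way and apply Lemma 1.

**Failure.** Let $u=1/(dm)$, and let $J$ index the frequencies with $0<|\theta_l|\le u$, lifted to $[-u,u]^d$. At every observed node,
$$\Big|1+\sum_{l\in J}e^{it\cdot\theta_l}\Big|\ge\frac{|J|+1}2.$$
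By Parseval's identity, the observed fraction is at most $4/(|J|+1)$. If $\rho(|J|+1)>4$, the dimension count gives failure. So assume $\rho(|J|+1)\le4$, and work on the event of Lemma 4. We show that a certificate forces $\rho\,\xi(u)\le C$. This is trivial if $J$ is empty.

Let $E\subset\mathbb R^d$ be the real span of these frequencies, and let $\beta=\sup_E\|Y\|$. Choose a basis of $E$ among them. Every point of $E$ is within sup-norm distance $du/2$ of an integer combination of this basis, where $\|Y\|\le1$. Bernstein's inequality along lines in $E$ gives $\beta\le1+mdu\beta/2$. Thus $\beta\le2$.

Use orthonormal coordinates $x$ on $E$. Repeated use of Bernstein's inequality gives $\|\partial^\gamma Y(0)\|\le2m^{|\gamma|}$. Also $|x_a(\theta_l)|\le\sqrt d\,|\theta_l|\le1/m$. Taylor expansion yields
$$\left[\frac{(Y(\theta_l)-Y(0))V_l}{|\theta_l|}\right]_{l\in J}=\sum_{\gamma\ne0}\frac{\partial^\gamma Y(0)}{\gamma!}\,V_J\operatorname{diag}\Big(\frac{x(\theta_l)^\gamma}{|\theta_l|}I_r\Big).$$
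This block row has norm at most $Cm$. Multiply by $U_0^*$ and use (3). The result has $r$ rows, so
$$r\rho\sum_{l\in J}|\theta_l|^{-2}\le\sum_{l\in J}\frac{\|V_0^*V_l-U_0^*U_l\|_F^2}{|\theta_l|^2}\le Crm^2.$$
Hence $\rho\,\xi(u)\le C$, and (12) completes the proof. ∎

## Proof of Theorem 4

Let $Y$ certify a minimizer $\hat M$. Write $Y_k=Y(\theta_k)$, $\epsilon_k=\|\hat M(k)-\hat A(k)\|_F$ and $|B|=(B^*B)^{1/2}$. Since $Y_k|\hat M(k)|=\hat M(k)$,
$$(Y_kV_k-U_k)\Sigma_kV_k^*=Y_k\big(|\hat A(k)|-|\hat M(k)|\big)+\hat M(k)-\hat A(k).$$
The inequality $\||B|-|B'|\|_F\le\sqrt2\|B-B'\|_F$ of [22] shows that $E_k=Y_kV_k-U_k$ has Frobenius norm at most $C\epsilon_k$. Taking adjoints gives the same bound for $E_k'=Y_k^*U_k-V_k$. In place of (3), we have
$$V_k^*V_l-U_k^*U_l=U_k^*(Y_k-Y_l)V_l-E_k'^*V_l+U_k^*E_l.\tag{14}$$

Let $K=\lfloor c_1\rho/p^2\rfloor$, with $c_1$ small. If the constant $c$ in the theorem is small enough, then $1\le K<N$ and $K\rho\le Kp\le c_1$. With the stated probability, Lemma 4 holds for all arcs of length $K$. Taylor expansion at $\theta_k$, using (7), gives
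$$\big\|[(Y_k-Y_l)V_l]_{k<l\le k+K}\big\|\le C(e^{\pi Kp}-1)\le CKp.$$
Sum the squared Frobenius norms in (14) over all $k$ and $k<l\le k+K$. We obtain
$$NKr\rho\le CNr(Kp)^2+C\sum_k\epsilon_k^2.$$
For small $c_1$, the first term on the right is at most half of the left side. Hence $\sum_k\epsilon_k^2\ge cNr\rho^2/p^2$. Finally, $\sum_k\|\hat A(k)\|_F^2\le4Nr$. ∎

## Proof of Proposition 5

The hypothesis says that $mn\ge Nr$. Assign the coordinate vectors of $\mathbb C^n$ cyclically to the $Nr$ columns of $U$. Each is used at most $m$ times, at distinct frequencies. For this choice, $\mathbf U_m$ splits into injective Vandermonde matrices.

Injectivity depends only on the ranges of the $U_k$, and is a Zariski-open condition on the Gaussian factors $X_k$. Thus $\mathbf U_m$ and $\mathbf V_m$ are almost surely injective.

By (1), $\operatorname{ran}\mathcal T=\operatorname{ran}\mathbf U_{m+1}$ and $\operatorname{ran}\mathcal T^*=\operatorname{ran}\mathbf V_{m+1}$. By (5), step 2 finds the true singular subspaces. By (1) and injectivity, the solution in step 3 is unique, so it equals $\hat A$. ∎
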